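# The Limits of Incentive-Compatible Nash Equilibrium Seeking in Strongly Monotone N-coalition Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nash equilibrium seeking in N-coalition games relies on every agent supplying its true gradient. This paper determines how far payments can secure that behavior. The coupling costs are public and have a $\mu$-strongly monotone pseudo-gradient, and each agent has an additional private convex cost of its own coalition's actions. In this model, truthful payments exist for a single coalition and for coalitions of single agents, but they can fail to exist for two coalitions of two agents. For private gradients of norm $R$ and any $\eta<R^2/(4\mu)$, we construct a quadratic game in which every strategy that reaches the equilibrium, with any payments, lets an agent gain more than $\eta$ by lying. The constant is optimal: the strategy of Ye and Hu, with a quadratic charge computed from its auxiliary variables, attains it against all unilateral deviations under which the actions and broadcasts converge. For linear private costs, the exact worst-case trade-off between accuracy and gain is obtained. Finally, for $\mathcal C^3$ games whose coupling across every bipartition of the coalitions has rank at least two everywhere, truthful payments exist if and only if the game has a weighted potential, with weights of either sign.

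**Key Words:** Nash equilibrium seeking; N-coalition game; incentive compatibility; lower bound; potential game

## 1 Introduction

In the N-coalition game of Ye and Hu [1], the agents of each coalition jointly minimize the sum of their costs, while the coalitions compete. The model contains social cost minimization ($N=1$) and ordinary non-cooperative games (one agent per coalition). Ye and Hu combine dynamic average consensus with gradient play. They prove local convergence under diagonal dominance and semi-global convergence under strong monotonicity.

Each cost is known only to its owner, so an agent can steer its coalition by feeding a false gradient into the consensus protocol. The usual remedy is a payment that makes honesty optimal. This paper asks whether the results of [1] can be extended in that way to agents who care about their own costs. The answer is positive for both special cases and negative for the general model, and the size of the failure is computed exactly.

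*Related Works:* Later seeking strategies cover partial information, consistency constraints and changing membership [2]–[4], with agents assumed to follow the algorithm. For social cost minimization, Groves payments [5] remove the incentive to lie, and distributed implementations are given in [6], [7]. Privacy noise yields approximate truthfulness in aggregative optimization [8] and in large games [9]. We are not aware of a lower bound or a characterization for competing coalitions.

Several of our tools come from mechanism design. Summing incentive constraints around a cycle is Rochet's method [10]. For multidimensional types, truthfulness is known to require integrability as well as monotonicity [11], although monotonicity suffices for finitely many outcomes on convex domains [12]. The planar rotation is the standard monotone map that is not cyclically monotone, and quadratic charges appear in [13], [14]. Roberts' theorem [15] and its extension through potentials [16] characterize truthful rules on rich domains as weighted welfare optimizers with nonnegative weights. Our characterization concerns equilibria of games, and negative weights occur in it.

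The contributions are as follows. They concern $\mu$-strongly monotone public costs and private convex costs of the agent's own coalition's actions.

- The smallest gain from lying that can be guaranteed over this class of games is exactly $R^2/(4\mu)$, where $R$ is the norm of the agent's private gradient. The lower bound allows a trusted center, randomization and unlimited payments, and it holds for games satisfying all the assumptions of [1]. The strategy of [1] with a quadratic charge attains it against convergent deviations. We also find the exact trade-off with accuracy for linear private costs, and the order of the gain under weak coupling.
- For $\mathcal C^3$ games with coupling of rank at least two across every bipartition, the equilibrium can be implemented truthfully if and only if the game has a signed weighted potential. In particular, almost no quadratic game with two or more coalitions, each of two or more agents, can be implemented truthfully.

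Section 2 sets up the model. Section 3 gives the payment rule and the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\nabla_i$ is the gradient with respect to $\mathbf x_i$. Matrices are partitioned by coalitions. Thus $M_{ik}$ is a block, $M_{\mathcal I,\mathcal K}$ is a submatrix indexed by sets of coalitions, and $-i$ denotes all coalitions except $i$. The matrix $E_i$ embeds $\mathbb R^{m_i}$ as the $i$th block. The imaginary unit is $\imath$, and $J$ is the rotation of $\mathbb R^2$ by $\pi/2$.

## 2 Problem Formulation

Coalition $i\in\{1,\dots,N\}$ has $m_i$ agents, who communicate over a graph $\mathcal G_i$ with adjacency entries $a_i^{jl}$. Agent $j$ controls the entry $x_{ij}$ of $\mathbf x_i\in\mathbb R^{m_i}$. Its cost is

$$f_{ij}(\mathbf x)=c_{ij}(\mathbf x)+\phi_{ij}(\mathbf x_i),\tag{1}$$

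where $c_{ij}$ is public and $\phi_{ij}$ is private. Coalition $i$ minimizes $f_i=\sum_j f_{ij}$ over $\mathbf x_i$. The functions $c_i=\sum_jc_{ij}$ form the *public game*. Its pseudo-gradient is $\mathcal P=[\nabla_1c_1^T,\dots,\nabla_Nc_N^T]^T$, and $B(\mathbf x)$ is the Jacobian of $\mathcal P$.

**Assumption 1** *Each $\mathcal G_i$ is undirected and connected.*

**Assumption 2** *The functions $c_{ij}$ and $\phi_{ij}$ are $\mathcal C^2$, and each $\phi_{ij}$ is convex.*

**Assumption 3** *For some $\mu>0$ and all $\mathbf x,\mathbf x'$,*
$$(\mathbf x-\mathbf x')^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf x'))\ge\mu\|\mathbf x-\mathbf x'\|^2.$$

Under Assumptions 2–3, each profile $\phi$ of private costs has a unique Nash equilibrium $\mathbf x^*(\phi)$ (Section 6.1).

A *mechanism* assigns to each reported profile $\phi$ an action profile $\mathbf x(\phi)$ and payments $t_{ij}(\phi)$. These may be random, provided the expectations below are finite. The *gain from lying* of agent $(i,j)$ is

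$$\Gamma_{ij}(\phi)=\sup_{\phi'}\ \Big\{\mathbb E\big[f_{ij}(\mathbf x(\phi))+t_{ij}(\phi)\big]-\mathbb E\big[f_{ij}(\mathbf x(\phi'))+t_{ij}(\phi')\big]\Big\}.\tag{2}$$

Here $f_{ij}$ is the true cost, and $\phi'$ ranges over the admissible profiles that differ from $\phi$ only in entry $(i,j)$. Unless stated otherwise, all convex $\mathcal C^2$ functions are admissible. A mechanism is *truthful* if all gains are zero, and *exact* if $\mathbf x(\phi)=\mathbf x^*(\phi)$ for all $\phi$.

For linear private costs $\phi_{ij}=\theta_{ij}^T\mathbf x_i$, let $\Theta=\sum_{i,j}E_i\theta_{ij}$. A mechanism on such costs is *$\varepsilon$-accurate* if

$$\mathbb E\|\mathbf x(\phi)-\mathbf x^*(\phi)\|\le\frac{\varepsilon\|\Theta\|}{2\mu}.\tag{3}$$

For comparison, ignoring all reports and playing $\mathbf x^*(0)$ is 2-accurate. The lower bounds use the small domain

$$\mathcal D_R=\{\phi:\ \phi_{11}=\theta^T\mathbf x_1,\ \|\theta\|=R,\ \text{all other }\phi_{ij}=0\}.$$

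**Remark 1** *Every seeking strategy with payments defines a mechanism through its final actions and total payments, and an agent can always run the strategy with a false cost. Lower bounds for mechanisms therefore hold for any communication graph, memory and running time. They also hold when all of $f_{ij}$ is private, as in [1]. The positive results use the splitting (1).*

## 3 Incentives in N-coalition Nash Equilibrium Seeking

We first attach a payment rule to the strategy of [1]. We then explain why payments can fail, and state the bounds and the characterization.

### 3.1 Payment Rule Design

In the strategy of [1], agent $(i,j)$ broadcasts vectors $g_{ij},z_{ij}\in\mathbb R^{m_i}$ to its neighbors and runs

$$\begin{aligned}
\dot x_{ij}&=-\delta\bar k_{ij}\,g_{ijj},\\
\dot g_{ij}&=-g_{ij}-\sum_l a_i^{jl}(g_{ij}-g_{il})-\sum_l a_i^{jl}(z_{ij}-z_{il})+\nabla_if_{ij}(\mathbf x),\\
\dot z_{ij}&=\sum_l a_i^{jl}(g_{ij}-g_{il}),
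\end{aligned}\tag{4}$$

where $g_{ijj}$ is the $j$th entry of $g_{ij}$ and $\delta,\bar k_{ij}>0$. Suppose that Assumptions 1–3 hold and $N,m_i\ge2$. For given costs and a bounded set of initial states, all variables in (4) converge when $\delta$ is small enough, and $\mathbf x\to\mathbf x^*(\phi)$ [1, Theorem 2 and Remark 4].

At the limit, we charge agent $(i,j)$ the amount

$$t_{ij}=\frac{\|r_{ij}\|^2}{4\mu}-c_{ij}(\mathbf x),\tag{5}$$

where

$$r_{ij}=\sum_l a_i^{jl}(z_{ij}-z_{il})-(m_i-1)g_{ij}-\nabla_ic_{ij}(\mathbf x).\tag{6}$$

Apart from public data, this uses only the final actions and the final broadcasts of the agent and its neighbors. No second run of the algorithm is needed.

### 3.2 Discussions on the Role of Payments

Fix an agent $(i,j)$ and the private costs of all other agents. Let $Q$ be the pseudo-gradient of the game with $\phi_{ij}$ deleted. It is $\mu$-strongly monotone. Its Jacobian is $M=B+H$, where $H$ is block diagonal and symmetric positive semidefinite.

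For $y\in\mathbb R^{m_i}$, let $\xi(y)$ be the profile in which $\mathbf x_i=y$ and the other coalitions are in equilibrium, so that $Q_{-i}(\xi(y))=0$. Define

$$A(y)=Q_i(\xi(y)).\tag{7}$$

The Nash equilibrium is $\xi(y^*)$, where $A(y^*)+\nabla\phi_{ij}(y^*)=0$.

Suppose that the agent is reimbursed for $c_{ij}$ and charged a smooth price $p(y)$. Its preferred outcome then satisfies $\nabla p(y)+\nabla\phi_{ij}(y)=0$, so the designer needs $A=\nabla p$. The Jacobian of $A$ is the Schur complement

$$DA=M_{ii}-B_{i,-i}\,M_{-i,-i}^{-1}\,B_{-i,i}=\big[(M^{-1})_{ii}\big]^{-1}.\tag{8}$$

This matrix is symmetric if $N=1$, because the second term is absent. It is symmetric if $m_i=1$, because it is a scalar. In the remaining cases the rivals' reaction can give $A$ a rotational part, which no price reproduces. The results below determine how much damage that part can do and when it vanishes.

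### 3.3 Main Results

The first lemma shows that a convergent deviation from (4) amounts to reporting $r_{ij}$ as one's private gradient.

**Lemma 1** *Let Assumptions 1–3 hold. Suppose that agent $(i,j)$ chooses its action and broadcasts as arbitrary locally bounded measurable signals, that all other agents follow (4), and that all actions and broadcasts converge. Then, at the limit, $Q(\mathbf x)+E_ir_{ij}=0$.*

**Proof:** Given in Section 6.2. □

The second lemma converts rotation into a gain from lying.

**Lemma 2** *Let Assumptions 2–3 hold. Suppose that some plane in $\mathbb R^{m_1}$, identified isometrically with $\mathbb C$, and some $\zeta\in\mathbb C$ satisfy $\mathbf x_1^*=-\zeta\theta$ for all profiles in $\mathcal D_R$ with $\theta$ in that plane. Then every $\varepsilon$-accurate mechanism on $\mathcal D_R$ satisfies, for all real $\alpha$,*

$$\sup_{\mathcal D_R}\Gamma_{11}\ge R^2\Big[\operatorname{Re}\big((e^{\imath\alpha}-1)\zeta\big)-\frac{\varepsilon|e^{\imath\alpha}-1|}{2\mu}\Big].\tag{9}$$

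*In particular, every exact mechanism has $\sup\Gamma_{11}\ge R^2(|\zeta|-\operatorname{Re}\zeta)$.*

**Proof:** Given in Section 6.3. □

**Theorem 1** *Let $\mu,R>0$, $0\le\varepsilon<1$ and*

$$\eta<\frac{(1-\varepsilon)^2R^2}{4\mu}.$$

*There is a public game with $N=2$ and convex quadratic $c_{ij}$, satisfying Assumption 3 with constant $\mu$, in which every $\varepsilon$-accurate mechanism on $\mathcal D_R$ has $\sup\Gamma_{11}>\eta$. The game can be chosen with $B$ strictly row diagonally dominant. Alternatively, it can be chosen with $m_1=m_2=2$.*

**Proof:** Given in Section 6.4. □

The next theorem shows that this bound is sharp for every $\varepsilon$.

**Theorem 2** *Let Assumptions 2–3 hold, and write $R_{ij}=\|\nabla\phi_{ij}(\mathbf x_i^*(\phi))\|$.*

*(a) The exact mechanism with payments (5) and $r_{ij}=\nabla\phi_{ij}(\mathbf x^*_i(\phi))$, evaluated from the reports, has $\Gamma_{ij}\le R_{ij}^2/(4\mu)$.*

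*(b) Let Assumption 1 also hold. Every convergent run of (4)–(6) produces the actions and payments of (a). No deviation of the kind described in Lemma 1 lowers the deviator's final cost plus payment by more than $R_{ij}^2/(4\mu)$.*

*(c) For linear private costs and $0\le\varepsilon\le1$, the mechanism*

$$\mathbf x(\phi)=(1-\varepsilon)\,\mathbf x^*(\phi)+\varepsilon\Big(\mathbf x^*(0)-\frac{\Theta}{2\mu}\Big),\tag{10}$$

*with payments (5) and $r_{ij}=\theta_{ij}$, is $\varepsilon$-accurate and has $\Gamma_{ij}\le(1-\varepsilon)^2R_{ij}^2/(4\mu)$.*

**Proof:** Given in Section 6.5. □

**Remark 2** *For social cost minimization, the error and the gain can be driven to zero together [7]. Theorem 1 excludes this for $N=2$. On $\mathcal D_R$, merely reimbursing $c_{11}$ already bounds the gain by $2R^2/\mu$, so the best further payments improve on that bound by only a factor of eight. Since only one agent has private information in $\mathcal D_R$, passing to Bayesian incentive constraints does not help.*

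The games in Theorem 1 are strongly coupled. Under weak coupling, the unavoidable gain is of fourth order in the coupling strength.

**Theorem 3** *Let $\mu,\gamma,R>0$ and $\nu=\min\{1,\gamma/\mu\}$. Consider the games satisfying Assumptions 2–3 in which $B(\mathbf x)$, with its diagonal blocks set to zero, has norm at most $\gamma$ for all $\mathbf x$. Each such game has an exact mechanism with $\Gamma_{ij}\le\nu^4R_{ij}^2/(2\mu)$. In one such quadratic game, every exact mechanism on $\mathcal D_R$ has $\sup\Gamma_{11}\ge\nu^4R^2/(96\mu)$.*

**Proof:** Given in Section 6.6. □

We now identify the games in which the gain can be made zero. The following lemma is the standard integrability condition (cf. [10], [11]), written for the present model.

**Lemma 3** *Under Assumptions 2–3, an exact truthful mechanism exists if and only if the diagonal blocks of $(B(\mathbf x)+H)^{-1}$ are symmetric for every $\mathbf x$ and every block diagonal, symmetric positive semidefinite $H$. In particular, one exists if $N=1$ or if all $m_i=1$.*

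**Proof:** Given in Section 6.7. □

This condition forces a global structure, unless one group of coalitions influences the rest through at most one scalar direction.

**Assumption 4** *$N\ge2$, the $c_i$ are $\mathcal C^3$, and $\operatorname{rank}B_{\mathcal I,\mathcal I^c}(\mathbf x)\ge2$ for every $\mathbf x$ and every nonempty proper subset $\mathcal I$ of the coalitions.*

**Theorem 4** *Under Assumptions 2–4, an exact truthful mechanism exists if and only if there are nonzero constants $w_1,\dots,w_N$, of arbitrary signs, and a function $\Phi$ such that*

$$w_i\nabla_ic_i=\nabla_i\Phi,\qquad i=1,\dots,N.\tag{11}$$

*In that case, the following payments are truthful:*

$$t_{ij}=\frac1{w_i}\Big[\Phi(\mathbf x^*)+\sum_{(k,l)\ne(i,j)}w_k\,\phi_{kl}(\mathbf x_k^*)\Big]-c_{ij}(\mathbf x^*).\tag{12}$$

**Proof:** Given in Section 6.8. □

**Remark 3** *Positive weights give the weighted potential games of [17]. The weights $(1,-1)$ cover zero-sum coupling between two networks, as in [18]. For quadratic public games with $N\ge2$ and all $m_i\ge2$, Assumption 4 holds for almost every $B$, whereas (11) forces $B_{12}$ and $B_{21}^T$ to be proportional. Hence almost none of these games has an exact truthful mechanism.*

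**Remark 4** *The rank condition cannot be dropped. Suppose that $B_{ik}=\beta_{ik}h_ih_k^T$ for $i\ne k$, with nonzero vectors $h_i$. The second term in (8) is then a multiple of $h_ih_i^T$, so the condition of Lemma 3 holds. For $N=3$, however, (11) would require $\beta_{12}\beta_{23}\beta_{31}=\beta_{21}\beta_{32}\beta_{13}$.*

## 4 Numerical Examples

First, let $m_1=m_2=2$ and

$$c_1=\tfrac32\|\mathbf x_1\|^2+2\mathbf x_1^T(I-J)\mathbf x_2,\qquad c_2=\tfrac32\|\mathbf x_2\|^2+2\mathbf x_2^T(I-J)\mathbf x_1 .$$

The symmetric part of $B$ has eigenvalues 1 and 5, so $\mu=1$. Eliminating $\mathbf x_2$ gives $\zeta=3/(9+8\imath)$. By Lemma 2, every exact mechanism on $\mathcal D_1$ has

$$\sup\Gamma_{11}\ge\frac{3\sqrt{145}-27}{145}\approx0.063.$$

The agent's private cost at the equilibrium is $-27/145\approx-0.186$. The gain that no payment removes is about one third of this in magnitude.

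Second, take the three-coalition example of [1, Section 4] as the public game. The symmetric part of its Jacobian is strictly diagonally dominant with positive diagonal, so Assumption 3 holds. In that example, $B_{13}=\mathbf 1_5\mathbf 1_4^T$ and $B_{33}=\operatorname{diag}\{10,20,18,30\}$. The block $B_{31}$ has ones in positions $(1,1)$ and $(2,2)$ and zeros elsewhere. Let $H=\operatorname{diag}\{0,hI,0\}$ and $h\to\infty$. The matrix (8) for coalition 1 tends to

$$B_{11}-\mathbf 1_5\,[\,1/10,\ 1/20,\ 0,\ 0,\ 0\,],$$

which is not symmetric. By Lemma 3, this game has no exact truthful mechanism.

## 5 Conclusion

With public strongly monotone coupling and private convex costs of a coalition's own actions, payments can enforce honesty in social cost minimization and in games of single agents. They cannot do so in general N-coalition games. The best worst-case guarantee is $R^2/(4\mu)$, and the strategy of [1] with a quadratic charge achieves it against convergent unilateral deviations. Under Assumption 4, zero gain is possible precisely for signed weighted potential games. Budget balance, collusion and deviations that prevent convergence are not addressed by the positive results.

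## 6 Appendix

### 6.1 Preliminaries

A continuous strongly monotone map of $\mathbb R^n$ into itself is a bijection [19, Section 6.4]. If it is $\mathcal C^1$ with constant $\mu$, its Jacobian $M$ satisfies $v^TMv\ge\mu\|v\|^2$. All principal submatrices of $M$ then have inverses of norm at most $1/\mu$, and the inverse map is as smooth as the map.

Adding convex private costs preserves Assumption 3. Each $f_i$ is therefore convex in $\mathbf x_i$, and the unique zero of the pseudo-gradient is the unique Nash equilibrium. The same facts, applied to $Q_{-i}$ with the implicit function theorem, show that $\xi$ and $A$ in (7) are well defined and $\mathcal C^1$. The map $A$ is $\mu$-strongly monotone, because

$$(y-y')^T(A(y)-A(y'))=(\xi(y)-\xi(y'))^T\big(Q(\xi(y))-Q(\xi(y'))\big).$$

Let $F$ be any $\mu$-strongly monotone map with $F(\mathbf x)=-v$ and $F(\mathbf x')=-v'$. Completing the square in $\mu\|\mathbf x'-\mathbf x\|^2\le-(v'-v)^T(\mathbf x'-\mathbf x)$ gives

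$$\Big\|\mathbf x'-\mathbf x+\frac{v'-v}{2\mu}\Big\|\le\frac{\|v'-v\|}{2\mu}.\tag{13}$$

**Lemma 4** *Let Assumptions 2–3 hold. Fix $(i,j)$ and the other agents' reports, and suppose that $\|DA-DA^T\|\le\sigma$ everywhere. Let $y_0=A^{-1}(0)$, and let $p(y)$ be the line integral of $A$ along the segment from $y_0$ to $y$. With exact actions and the payment $p(\mathbf x_i)-c_{ij}(\mathbf x)$, one has $\Gamma_{ij}\le\sigma^2R_{ij}^2/(8\mu^3)$.*

**Proof:** The function $p$ does not depend on the agent's report, and the agent's cost plus payment is $\phi_{ij}(\mathbf x_i)+p(\mathbf x_i)$. Let $y^*$ be the truthful value of $\mathbf x_i$, let $y^*+d$ be any other value, and put $\theta=\nabla\phi_{ij}(y^*)=-A(y^*)$.

Strong monotonicity gives $\|y^*-y_0\|\le\|\theta\|/\mu$. It also shows that the integral of $A$ along the segment from $y^*$ to $y^*+d$ is at least $-\theta^Td+\mu\|d\|^2/2$. By Stokes' theorem, the circulation of $A$ around the triangle $y_0,y^*,y^*+d$ has magnitude at most $\sigma$ times its area, hence at most $\sigma\|\theta\|\|d\|/(2\mu)$. Convexity gives $\phi_{ij}(y^*+d)-\phi_{ij}(y^*)\ge\theta^Td$. The gain is therefore at most

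$$\frac{\sigma\|\theta\|\|d\|}{2\mu}-\frac\mu2\|d\|^2\le\frac{\sigma^2\|\theta\|^2}{8\mu^3}.\qquad\square$$

### 6.2 Proof of Lemma 1

For an obedient agent, the right-hand sides of (4) converge. Their limits are zero because the states converge. All quantities below are limits.

Write $(Lg)_l=\sum_k a_i^{lk}(g_{il}-g_{ik})$, and similarly for $z$. In coalition $i$, we have $(Lg)_l=0$ for $l\ne j$. These vectors sum to zero over all $l$, so $(Lg)_j=0$ too. Connectivity gives $g_{il}=g_{ij}$ for all $l$. The second equation of (4) now reads $(Lz)_l=\nabla_if_{il}-g_{ij}$ for $l\ne j$. Summing over these $l$ yields

$$\sum_{l\ne j}\nabla_if_{il}+(Lz)_j-(m_i-1)g_{ij}=0.$$

By (6), this is $Q_i(\mathbf x)+r_{ij}=0$.

In a coalition $k\ne i$, all $g_{kl}$ equal a common vector $\bar g$, and summing the second equation gives $\nabla_kf_k=m_k\bar g$. The first equation forces every entry of $\bar g$ to vanish. Hence $Q_k(\mathbf x)=0$.

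### 6.3 Proof of Lemma 2

By continuity of the right-hand side of (9), it suffices to treat $\alpha$ with $e^{\imath q\alpha}=1$ for some positive integer $q$. Put $\theta_l=Re^{\imath l\alpha}$, with indices modulo $q$. Let $X_l$ and $\tau_l$ be the expectations of $\mathbf x_1$ and of $c_{11}(\mathbf x)+t_{11}$ under the report $\theta_l$.

An agent of type $\theta_l$ who reports $\theta_{l+1}$ gains

$$\theta_l^T(X_l-X_{l+1})+\tau_l-\tau_{l+1}.$$

The $\tau_l$ cancel in the average over $l$, which equals $q^{-1}\sum_l(\theta_l-\theta_{l-1})^TX_l$. By (3) and Jensen's inequality, $\|X_l+\zeta\theta_l\|\le\varepsilon R/(2\mu)$. Moreover,

$$(\theta_l-\theta_{l-1})^T(-\zeta\theta_l)=R^2\operatorname{Re}\big((e^{\imath\alpha}-1)\zeta\big),\qquad\|\theta_l-\theta_{l-1}\|=R|e^{\imath\alpha}-1|.$$

This proves (9). For the last claim, take $\varepsilon=0$ and choose $\alpha$ with $e^{\imath\alpha}\zeta=|\zeta|$.

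### 6.4 Proof of Theorem 1

*Step 1: the target response.* Put $d=1-\varepsilon$ and choose $\alpha\in(0,\pi/3]$ with $|e^{\imath\alpha}-1|=d$. The number $u=(e^{-\imath\alpha}-1)/d$ has modulus one and negative imaginary part. Hence $u=(\mu-\imath\omega)/(\mu+\imath\omega)$ for some $\omega>0$. Define

$$\zeta_\infty=\frac1{\mu+\imath\omega}=\frac{1+u}{2\mu}.$$

Since $\cos\alpha-1=-d^2/2$, the right-hand side of (9) at $\zeta_\infty$ is

$$\frac{R^2}{2\mu}\Big(-\frac{d^2}2+d-\varepsilon d\Big)=\frac{(1-\varepsilon)^2R^2}{4\mu}.$$

It remains to construct games whose $\zeta$ is arbitrarily close to $\zeta_\infty$.

*Step 2: the games.* For an integer $q\ge3$, let $K=\omega q/(2\pi)$. Make one of the following choices.

- (I) $m_1=q^2$, $m_2=q$, $V=I_q\otimes\mathbf 1_q/\sqrt q$, and $S$ is the cyclic shift on $\mathbb R^q$.
- (II) $m_1=m_2=2$, $V=I_2$, and $S$ is the rotation by $-2\pi/q$.

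In both cases $V^TV=I$ and $S$ is orthogonal. Also, $S$ acts as multiplication by $e^{-2\pi\imath/q}$ on a suitably oriented invariant plane $\Pi$. Define

$$\begin{aligned}
c_1&=\frac\mu2\|\mathbf x_1\|^2+\frac K2\|\mathbf x_1-\sqrt q\,V\mathbf x_2\|^2,\\
c_2&=\frac\mu2\|\mathbf x_2\|^2+\frac K2\|\sqrt q\,\mathbf x_2-SV^T\mathbf x_1\|^2.
\end{aligned}\tag{14}$$

Let $c_{ij}$ collect the $j$th term of each squared norm in $c_i$. It is a convex quadratic. The Jacobian is

$$B=\begin{bmatrix}(\mu+K)I&-K\sqrt q\,V\\-K\sqrt q\,SV^T&(\mu+Kq)I\end{bmatrix}.$$

With $y=\sqrt q\,\mathbf x_2$,

$$\mathbf x^TB\mathbf x-\mu\|\mathbf x\|^2=K\big(\|\mathbf x_1\|^2+\|y\|^2-y^T(I+S)V^T\mathbf x_1\big)\ge K(\|\mathbf x_1\|-\|y\|)^2.$$

Thus Assumption 3 holds. In case (I), the absolute off-diagonal row sums are $K$ in coalition 1 and $Kq$ in coalition 2, so $B$ is strictly row diagonally dominant.

*Step 3: the equilibrium.* Let $\theta=Vv$ with $v\in\Pi$. The equation of coalition 2 gives $\sqrt q\,\mathbf x_2=\rho SV^T\mathbf x_1$, where $\rho=Kq/(\mu+Kq)$. The equation of coalition 1 is then solved by $\mathbf x_1^*=-V(\zeta_qv)$, where

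$$\zeta_q^{-1}=\mu+K\big(1-e^{-2\pi\imath/q}\big)+K(1-\rho)e^{-2\pi\imath/q}.$$

As $q\to\infty$, the second term tends to $\imath\omega$, and the third has modulus at most $\mu/q$. Hence $\zeta_q\to\zeta_\infty$. For large $q$, Lemma 2 on the plane $V\Pi$ gives $\sup\Gamma_{11}>\eta$.

### 6.5 Proof of Theorem 2

Fix $(i,j)$. In each part, let $(\mathbf x,\theta)$ be the action profile and the value of $r_{ij}$ under honest behavior. Let $(\mathbf x',\theta+\Delta)$ be their values after a deviation. We will check that $\theta=\nabla\phi_{ij}(\mathbf x_i)$ and

$$\Big\|\mathbf x_i'-\mathbf x_i+\frac\Delta{2\mu}\Big\|\le\frac{s\|\Delta\|}{2\mu},\tag{15}$$

with $s=1$ in (a) and (b), and $s=1-\varepsilon$ in (c). Given these facts, convexity and (5) bound the gain by

$$\begin{aligned}
-\theta^T(\mathbf x_i'-\mathbf x_i)+\frac{\|\theta\|^2-\|\theta+\Delta\|^2}{4\mu}
&=-\theta^T\Big(\mathbf x_i'-\mathbf x_i+\frac\Delta{2\mu}\Big)-\frac{\|\Delta\|^2}{4\mu}\\
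&\le\frac{2s\|\theta\|\|\Delta\|-\|\Delta\|^2}{4\mu}\le\frac{s^2\|\theta\|^2}{4\mu}.
\end{aligned}$$

In (a), the equilibrium conditions are $Q(\mathbf x)=-E_i\theta$ and $Q(\mathbf x')=-E_i(\theta+\Delta)$. So (13) gives (15).

In (b), the last paragraph of Section 6.2 applies to every coalition in an honest convergent run, so its limit is $\mathbf x^*(\phi)$. Lemma 1 then gives $r_{ij}=\nabla\phi_{ij}(\mathbf x_i^*)$ for that run. After a deviation, Lemma 1 gives $Q(\mathbf x')=-E_i(\theta+\Delta)$, and (13) applies again.

In (c), the private gradient is the constant $\theta_{ij}$. The vector inside the norm in (15) is $1-\varepsilon$ times the corresponding vector for the exact equilibria, so (15) holds. Finally, (13) with $F=\mathcal P$ gives

$$\|\mathbf x(\phi)-\mathbf x^*(\phi)\|=\varepsilon\Big\|\mathbf x^*(\phi)-\mathbf x^*(0)+\frac\Theta{2\mu}\Big\|\le\frac{\varepsilon\|\Theta\|}{2\mu}.$$

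### 6.6 Proof of Theorem 3

For $\gamma\ge\mu$, the upper bound follows from Theorem 2(a). Otherwise, note that $M_{ii}$ in (8) is symmetric and the other term has norm at most $\gamma^2/\mu$. Lemma 4 with $\sigma=2\gamma^2/\mu$ gives $\Gamma_{ij}\le\gamma^4R_{ij}^2/(2\mu^5)$.

For the lower bound, put $b=\nu\mu$ and $a=\mu+b$. Take $m_1=m_2=2$ and

$$c_1=\frac a2\|\mathbf x_1\|^2+b\,\mathbf x_1^T\mathbf x_2,\qquad c_2=\frac a2\|\mathbf x_2\|^2-b\,\mathbf x_2^TJ\mathbf x_1,$$

split equally among the agents. The off-diagonal part of $B$ has norm $b\le\gamma$, and Assumption 3 holds because $a-b=\mu$. Eliminating $\mathbf x_2$ gives $\zeta^{-1}=a(1+\imath\tau)$, with $\tau=b^2/a^2\le1/4$. Since $a\le2\mu$,

$$|\zeta|-\operatorname{Re}\zeta=\frac{\tau^2}{a(1+\tau^2)(1+\sqrt{1+\tau^2})}\ge\frac{b^4}{3a^5}\ge\frac{\nu^4}{96\mu}.$$

Lemma 2 completes the proof.

### 6.7 Proof of Lemma 3

If the diagonal blocks are symmetric, then $DA$ is always symmetric by (8). Lemma 4 with $\sigma=0$ gives an exact truthful mechanism.

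Conversely, suppose that such a mechanism exists, and fix $\bar{\mathbf x}$, $H$ and $i$. Give agent $(k,1)$ the private cost $\frac12\mathbf x_k^TH_{kk}\mathbf x_k+\theta_k^T\mathbf x_k$ for each $k$, and give the other agents zero. The equilibrium is $\bar{\mathbf x}$ when the $\theta_k$ are the blocks of $-\mathcal P(\bar{\mathbf x})-H\bar{\mathbf x}$. Now vary only $\theta=\theta_i$, and let $X(\theta)$ be the equilibrium action of coalition $i$. The map $X$ is $\mathcal C^1$, and its Jacobian at the base point is $-[(B(\bar{\mathbf x})+H)^{-1}]_{ii}$.

For type $\theta$ reporting $\theta'$, the expected cost plus payment has the form $\theta^TX(\theta')+\tau(\theta')$. Let $U(\theta)$ be its value at $\theta'=\theta$. The truthfulness constraints for $\theta$ and $\theta'$ give

$$(\theta'-\theta)^TX(\theta')\le U(\theta')-U(\theta)\le(\theta'-\theta)^TX(\theta).$$

Thus $\nabla U=X$, and the Jacobian of $X$ is symmetric.

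The two special cases follow because $B+H$ is symmetric when $N=1$, and the blocks are scalars when all $m_i=1$.

### 6.8 Proof of Theorem 4

*Sufficiency.* Let $\Psi(\mathbf x)$ be the bracket in (12), evaluated at $\mathbf x$. By (11), $\nabla_k\Psi=w_kQ_k$ for all $k$. Since $Q_{-i}(\xi(y))=0$, the function $p(y)=\Psi(\xi(y))/w_i$ has gradient $A(y)$. It is therefore convex, whatever the signs of the weights. Every report leads to an outcome $\xi(y)$ with cost plus payment $\phi_{ij}(y)+p(y)$. The truthful outcome is a stationary point of this convex function, so it is a minimizer.

*Necessity.* Write $G=(B(\mathbf x)+H)^{-1}$, where $H$ ranges over the open convex set of block diagonal, symmetric positive definite matrices. By Lemma 3, each $G_{ii}$ is symmetric. In Steps 1 and 2, $\mathbf x$ is fixed. Let $\partial_{l,u}$ denote differentiation in the direction that adds $uu^T$ to $H_{ll}$. Then

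$$\partial_{l,u}G_{\mathcal I,\mathcal K}=-G_{\mathcal I,l}\,uu^T\,G_{l,\mathcal K}.\tag{16}$$

*Step 1: for some $H$, every block of $G$ has rank at least two.* This is a cut argument in the spirit of the rank tests for decentralized fixed modes [20].

Since $G$ is analytic in $H$, there is an $H$ at which all of the finitely many submatrices $G_{\mathcal I,\mathcal K}$ attain their maximal ranks. These ranks are constant near that $H$. The diagonal blocks are invertible by (8), and Assumption 4 implies $m_i\ge2$.

Suppose that $\operatorname{rank}G_{ik}=r\le1$ for some $i\ne k$. Among disjoint sets $\mathcal I\ni i$ and $\mathcal K\ni k$ with $\operatorname{rank}G_{\mathcal I,\mathcal K}=r$, choose a pair with the largest union. Suppose that some coalition $l$ lies in neither set.

Let $a$ and $b$ belong to the left and right kernels of $G_{\mathcal I,\mathcal K}$. Because the rank is locally constant, $b$ extends to a kernel vector depending smoothly on $H$. Differentiate $G_{\mathcal I,\mathcal K}b=0$ and multiply by $a^T$. By (16),

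$$(a^TG_{\mathcal I,l}u)\,(u^TG_{l,\mathcal K}b)=0\quad\text{for all }u.$$

One of these two linear forms in $u$ must vanish identically. This holds for every pair $(a,b)$. Hence either $a^TG_{\mathcal I,l}=0$ for all $a$, or $G_{l,\mathcal K}b=0$ for all $b$. In the first case $l$ can be added to $\mathcal K$ without changing the rank, and in the second it can be added to $\mathcal I$. Both contradict maximality, so $\mathcal K=\mathcal I^c$.

The block inversion formula expresses $G_{\mathcal I,\mathcal I^c}$ as $B_{\mathcal I,\mathcal I^c}$ multiplied on both sides by invertible matrices. Thus $\operatorname{rank}B_{\mathcal I,\mathcal I^c}=r\le1$, contrary to Assumption 4.

*Step 2: weights exist at each $\mathbf x$.* We use the following fact. If $\operatorname{rank}X\ge2$ and $Xu,Yu$ are linearly dependent for every $u$, then $Y=\lambda X$ for a scalar $\lambda$. To see this, write $Yu=\lambda(u)Xu$ whenever $Xu\ne0$. If $Xu$ and $Xv$ are independent, then $\lambda(u)=\lambda(u+v)=\lambda(v)$. Two vectors with parallel nonzero images can both be compared with a third. So $\lambda$ is constant on a dense set, and the fact follows.

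Work near the $H$ of Step 1. Since $G_{ii}$ is symmetric for all $H$, (16) shows that $G_{ik}uu^TG_{ki}$ is symmetric. Hence $G_{ik}u$ and $G_{ki}^Tu$ are linearly dependent for all $u$, and

$$G_{ki}^T=\lambda_{ik}G_{ik}.\tag{17}$$

The scalars $\lambda_{ik}$ are nonzero and smooth in $H$, and $\lambda_{ii}=1$. Apply $\partial_{l,u}$ to (17), and use $G_{li}^T=\lambda_{il}G_{il}$ and $G_{kl}^T=\lambda_{lk}G_{lk}$. This gives

$$(\partial_{l,u}\lambda_{ik})\,G_{ik}=(\lambda_{ik}-\lambda_{il}\lambda_{lk})\,G_{il}uu^TG_{lk}.$$

The left side has rank zero or at least two, and the right side has rank at most one. So both vanish. Choosing $u$ outside the kernels of $G_{il}$ and $G_{lk}^T$ yields $\lambda_{ik}=\lambda_{il}\lambda_{lk}$.

Set $w_i=\lambda_{i1}$ and $W=\operatorname{diag}\{w_iI_{m_i}\}$. Then $\lambda_{ik}=w_i/w_k$, and (17) says that $WG$ is symmetric. Therefore $W(B+H)=W(WG)^{-1}W$ is symmetric. Since $WH$ is symmetric, so is $WB(\mathbf x)$.

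*Step 3: the weights do not depend on $\mathbf x$.* The argument parallels the classical proof that a conformal factor between symplectic forms is locally constant in dimension at least four.

By Assumption 4, the nonzero blocks of $B(\mathbf x)$ connect all coalitions. Each nonzero block fixes a ratio $w_i/w_k$ as a quotient of two entries of $B(\mathbf x)$. With $w_1=1$, the weights are therefore unique and are $\mathcal C^1$ functions of $\mathbf x$.

Fix $\bar{\mathbf x}$ and an $H$ given by Step 1 at $\bar{\mathbf x}$. Use $v=\mathcal P(\mathbf x)+H\mathbf x$ as coordinates. The inverse map $\mathbf x(v)$ is $\mathcal C^2$ and has Jacobian $G$. The matrix $WG=W[W(B+H)]^{-1}W$ is symmetric at every point.

For the rest of the proof, $a,b,c$ are scalar indices and $\partial_a=\partial/\partial v_a$. Equality of mixed partial derivatives gives $\partial_cG_{ab}=\partial_bG_{ac}$ for all indices. Take $a$ in coalition $i$ and $b,c$ in coalition $k$. Since $G_{bc}=G_{cb}$,

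$$\partial_cG_{ba}=\partial_aG_{bc}=\partial_aG_{cb}=\partial_bG_{ca}.$$

Substitute $G_{ba}=\lambda_{ik}G_{ab}$ and $G_{ca}=\lambda_{ik}G_{ac}$, and cancel the equal mixed partial derivatives. This leaves

$$G_{ab}\,\partial_c\lambda_{ik}=G_{ac}\,\partial_b\lambda_{ik}.$$

If $\nabla_{v_k}\lambda_{ik}$ were nonzero at $\bar{\mathbf x}$, every row of the block $G_{ik}$ would be parallel to it, contradicting Step 1. So $\nabla_{v_k}\lambda_{ik}=0$ there, for all $i$ and $k$. For any coalition $l$, the identity $\lambda_{ik}=\lambda_{il}/\lambda_{kl}$ then gives $\nabla_{v_l}\lambda_{ik}=0$.

Since $\bar{\mathbf x}$ was arbitrary, $W$ is constant. The field $W\mathcal P$ has the symmetric Jacobian $WB$ on the whole action space, so it is the gradient of a function $\Phi$. This is (11). □
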